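# Kernel-Weighted Counts Can Amplify Smoothing Bias: Regret Limits for Bayesian Context Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

SPICE (Berkes et al., 2026) fuses a value prior with kernel-weighted evidence from similar states and acts on an upper confidence bound. Its regret analysis uses ordinary visit counts. We analyse the kernel-weighted controller itself, assuming fixed features and priors, unbiased targets and a 1-Lipschitz optimal Q-function. An RBF kernel of bandwidth $\tau$ might be expected to cost $O(\tau)$ per episode. We show that the controller's own choices can multiply this cost, and we determine by how much.

In contextual bandits with i.i.d. states and the anytime UCB schedule, the long-run cost is at most $\tau(A+z)$ up to a logarithmic factor. Here $A$ is the number of actions and $z$ is the largest prior error, measured in prior standard deviations. Neither term can be removed. In MDPs, five states and horizon three suffice for a long-run regret of $1/24$ per episode, even with exact prior means and an arbitrarily small bandwidth. This holds for every decaying radial kernel of unbounded support. For the RBF kernel, a logarithmic count penalty restores the cost $O(\tau)$ when the dimension, horizon and action set are fixed, and this order is optimal among monotone decision rules.

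## 1 Introduction

An in-context reinforcement learning agent often has little evidence about its current state, so it borrows evidence from similar ones. SPICE makes this explicit. Each past transition contributes a fractional count, given by a kernel on latent features, and these counts update a Gaussian value prior. Berkes et al. state logarithmic regret in bandits and $O(H\sqrt{SAK})$ regret in MDPs, with an additive constant for a wrong prior. Their MDP proof counts visits to each state–action pair and treats the pooled average as unbiased.

The natural improvement would cover the kernel counts at an extra cost of $O(H\tau)$ per episode, as is known for hard state aggregation. Three effects stand in the way. First, an action that is not being played at a state keeps collecting counts from distant states, so its bonus can vanish while its estimate is wrong. Second, a wrong prior can delay an action until this has happened, which makes a temporary error permanent. Third, a small bias can replace the best action by a slightly worse one, and such replacements can accumulate.

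We quantify these effects. The table gives the worst-case regret per episode for the RBF kernel. All entries are capped at a constant.

| Setting | Regret per episode | Result |
|---|---|---|
| Horizon 1, i.i.d. states, $K\to\infty$ | $\tilde O(\tau(A+z))$, both terms necessary | Theorems 1, 2 |
| Five-state MDPs, exact prior means, large $K$ | $\Theta(\tau\sqrt{\log K})$ | Theorem 3, Corollary 1 |
| Best monotone rule, two actions, fixed dimension and horizon, $K\to\infty$ | $\Theta(\tau)$ | Theorems 4, 5 |

The obstruction is not specific to the UCB formula. Theorem 5 shows that, for arbitrary state sequences, a logarithmic bandit guarantee forces the factor $\sqrt{\log K}$ on every monotone rule based on these statistics.

## 2 Related Work

**Kernel smoothing for decisions.** Kernel-based RL goes back to Ormoneit and Sen (2002). The closest work is Domingues et al. (2021), who combine kernel-weighted counts with optimism and bound the smoothing bias by $O(\tau\sqrt{\log K})$. Proposition 1 adapts their argument and is included for comparison. We show that a controller can actually incur this factor. We know of no earlier lower bound of this kind, or of a bound like Theorem 1 that is uniform in $K$. Qian and Yang (2016) use kernel regression with forced randomisation, and Loh et al. (2026) use importance weights.

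**Amplification of approximation error.** State aggregation with error $\varepsilon$ costs $O(\varepsilon H)$ per episode (Dong et al., 2019). Linear and RKHS regression can amplify misspecification (Lattimore et al., 2020; Maran and Szepesvári, 2026). Our estimates are convex combinations, and the amplification comes from where the controller samples.

**Adaptive data and wrong priors.** That underestimates persist because they suppress sampling is the hot stove effect (Denrell and March, 2001; see also Nie et al., 2018). Our two-state trap combines it with Simpson's paradox. Liu and Li (2016) and Cheung and Lyu (2024) study wrong priors and biased offline data without smoothing across states.

**Count penalties.** A logarithmic count appears in the IMED index (Honda and Takemura, 2015), and Grill et al. (2020) relate count bonuses to regularised policies. We use such a term to cancel smoothing bias. The averaging over cells in its analysis is in the spirit of Stone (1977).

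## 3 Kernel-Weighted Fusion

### 3.1 Setting

An agent plays $K$ episodes of an MDP with horizon $H$, $A\ge2$ actions and mean rewards in $[0,1]$. The $S$ states form $H$ layers, and we identify each state with its feature vector in $\mathbb R^D$. Initial states may be arbitrary unless stated otherwise.

Write $Q,V$ for the optimal values and $\Delta(x,a)=V(x)-Q(x,a)$. The expected regret is
$$\mathrm{Regret}_K=\mathbb E\sum_{k\le K}\sum_{h\le H}\Delta(x_{k,h},a_{k,h}).$$
Upper and lower bounds on the *long-run regret* refer to the upper and lower limits of $\mathrm{Regret}_K/K$, respectively.

**Assumption 1 (Evidence and features).** Playing $(x,a)$ yields a target $Q(x,a)+\xi$, where $\xi$ is conditionally centred and 1-sub-Gaussian. Within each layer, $|Q(x,a)-Q(x',a)|\le\|x-x'\|$.

The first part is the evidence assumption of Berkes et al. with unit noise level. The second says that the features are good. We impose Assumption 1 throughout, and all our lower bounds have $\xi=0$.

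### 3.2 The Controller

**Step 1: Prior.** Each pair has a fixed prior mean $\mu(x,a)$ and pseudo-count $N(x,a)\ge1$. Define
$$\delta(x,a)=|\mu(x,a)-Q(x,a)|,\qquad z=\max_{x,a}\delta(x,a)\sqrt{N(x,a)}.$$
The prior means are *exact* if $z=0$.

**Step 2: Fusion.** Let $\varphi$ be nonincreasing, with $\varphi(0)=1$ and limit zero, and let $0<\tau\le1/6$. Unless stated otherwise, $\varphi(r)=e^{-r^2/2}$ is the RBF profile. Suppose the earlier plays of $a$ in the layer of $x$ occurred at states $x_i$ with targets $Y_i$. With $w_i=\varphi(\|x-x_i\|/\tau)$, set
$$C(x,a)=N(x,a)+\sum_iw_i,\qquad m(x,a)=\frac{N(x,a)\mu(x,a)+\sum_iw_iY_i}{C(x,a)}.$$

**Step 3: Selection.** In episode $k$, play a maximiser of
$$I(x,a)=m(x,a)+\beta_k/\sqrt{C(x,a)}.\tag{1}$$

This is SPICE's update with evidence pooled within each layer. We omit its clipping of the denominator, which acts only when $\sum_iw_i<1$. Berkes et al. use the *anytime schedule* $\beta_k=\sqrt{2\log k}$ for bandits. For MDPs they use a *constant schedule*, whose smallest permitted value is $\beta=2\sqrt{(1+N_{\max})\log(SAKH)}$.

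## 4 Regret Bounds for Kernel-Weighted Fusion

All proofs are in the appendix. The letter $c$ denotes absolute constants.

### 4.1 Contextual Bandit Setting

In this subsection $H=1$, the states are i.i.d., and the schedule is the anytime one.

**Theorem 1 (Upper bound).** For every state distribution and prior, the long-run regret of (1) is at most
$$c\,\tau\Big(z+A\sqrt{\log(SA/\tau)}\Big).$$

The factor $A$ enters through a pigeonhole argument that may look wasteful. It is in fact necessary, and so is $z$.

**Theorem 2 (Lower bounds).** There are instances on the real line with the following properties.

**(a)** If $A\tau\le5$, an instance with $A+2$ states, exact prior means and suitably chosen pseudo-counts has long-run regret at least $A\tau/70$.

**(b)** If $z\ge30\sqrt{\log(1/\tau)}$, an instance with two states, two actions and prior error $z$ has long-run regret at least $\min\{1/9,\ z\tau/36\}$.

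In (a), two states carry two thirds of the probability and rank the actions identically. With probability at least $0.9$, the controller abandons the actions there one at a time, starting with the best, and ends on the worst. In (b), a single wrong prior entry raises the slope of the regret forever. The cost of a warm start is therefore not an additive constant once the kernel is included.

### 4.2 Extension to Markov Decision Processes

In an MDP the controller can change its own state distribution, and no analogue of Theorem 1 holds.

**Theorem 3 (Lower bound for any kernel).** Let $0<d\le1/2$, and suppose that $w=\varphi(d/\tau)\in(0,1/80]$. There is a deterministic MDP with five states, two actions, horizon three and a fixed initial state with the following property. For exact prior means, any common pseudo-count $N$ and any constant $\beta\ge\sqrt N$, rule (1) satisfies
$$\mathrm{Regret}_K\ge dK/12\qquad\text{whenever }K\ge c\,\beta^2d^{-4}w^{-6}.$$

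In this MDP, the one-step TD targets bootstrapped from the prior equal $Q$ exactly. The failure is thus caused by the pooling alone.

**Proposition 1 (Upper bound).** For a constant $\beta\ge z+\sqrt{3\log(SAK)}$, rule (1) satisfies
$$\mathrm{Regret}_K\le2HKb+4\beta\sqrt{HSAK}+H.$$
Here $b=\tau\sqrt{2\log K}$ for the RBF kernel, and $b=r\tau$ if $\varphi$ vanishes beyond $r$.

**Corollary 1 (Which kernels are safe).** Fix a common pseudo-count $N$, exact prior means and the constant schedule. Take the worst case over MDPs with $(S,A,H)=(5,2,3)$.

1. The long-run regret tends to zero with $\tau$ if and only if $\varphi$ has bounded support. Otherwise it is at least $1/24$ for all small $\tau$.
2. For the RBF kernel and all sufficiently large $K\ge\tau^{-12}$, the regret is $\Theta\big(K\min\{1,\tau\sqrt{\log K}\}\big)$.

## 5 Correcting the Controller

Corollary 1 gives one repair, which is to truncate the kernel. The RBF statistics can also be kept, provided the index is changed to
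$$J(x,a)=I(x,a)-\lambda\log C(x,a).\tag{2}$$

Partition each layer into at most $M$ cells of diameter at most $\tau$, and put
$$\kappa=\max_P\sum_{P'}e^{-\operatorname{dist}(P,P')^2/(4\tau^2)},$$
where $P'$ ranges over the cells in the layer of $P$. For a grid of side $\tau/\sqrt D$, $\kappa$ is bounded in terms of $D$ alone.

**Theorem 4 (Corrected rule).** For every prior, $\lambda>0$ and nondecreasing schedule $\beta_k\ge0$, rule (2) satisfies
$$\begin{aligned}\mathrm{Regret}_K\le{}&2HK\Big(\frac{\tau^2}{\lambda}+\lambda\log(6A\kappa)\Big)+6H\beta_K\sqrt{MAK}\\&+2H\lambda MN_{\max}e^{\delta_{\max}/\lambda}+HSA\sum_{k\le K}\sqrt k\,e^{-\beta_k^2/2}.\end{aligned}$$
With $\lambda=\tau/\sqrt{\log(6A\kappa)}$ and either schedule of Section 3, the long-run regret is at most $4H\tau\sqrt{\log(6A\kappa)}$.

The prior error now costs only an additive constant, although a large one. In exchange, rule (2) keeps playing inferior actions at a small linear rate. We show that this cannot be avoided.

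**Definition 1 (Monotone rule).** A two-action rule is *monotone* if it is a deterministic function of $k$ and the current $(m,C)$ of both actions, and it keeps its choice under each of these changes:

- raising the chosen action's mean or lowering its count;
- lowering the other action's mean or raising its count.

Rules (1) and (2), with fixed tie-breaking, are monotone.

**Theorem 5 (Trade-off).** Let $H=1$, $\tau\le g\le1/8$ and $3\mid K$, with exact prior means and $N=1$. Suppose that a monotone rule plays the inferior action at most $n$ times on every noiseless one-state problem with gap $g$, where
$$n+1\le\tfrac1{40}Ke^{-8g^2/\tau^2}.$$
Then it has regret at least $gK/2$ on a three-state problem with a fixed state sequence.

Taking $g=\tau\le1/8$ shows that every monotone rule has worst-case long-run regret $\Omega(\tau)$. A bandit guarantee $n=O(g^{-2}\log K)$ forces regret $\Omega(K\min\{1,\tau\sqrt{\log K}\})$ for large $K\ge\tau^{-12}$.

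The exponent $g^2/\tau^2$ has the right order. With $\lambda=\tau^2/g$, rule (2) has long-run regret $O(g)$ in fixed dimension, and it satisfies $n\le1+4\beta_K^2/g^2+Ke^{-g^2/(2\tau^2)}$.

## 6 Discussion

These are worst-case results for fixed features and priors. For the RBF kernel, amplification by a factor $F$ takes $e^{\Omega(F^2)}$ episodes under the conditions of Proposition 1. Our results therefore do not conflict with SPICE's short experiments. For kernels with polynomial tails, the threshold in Theorem 3 is only polynomial in $1/\tau$.

Theorem 2(a) uses very large and unequal pseudo-counts. The theoretical model of Berkes et al. allows them, but the variance floor in their implementation does not. Theorem 3 needs no such choice. We leave open whether Theorem 2(a) holds with a common pseudo-count, and whether horizon two suffices in Theorem 3.

## 7 Conclusion

Unbiased targets, exact prior means and Lipschitz features do not carry tabular guarantees over to kernel-weighted counts, even approximately. With i.i.d. states, the amplification of the bias is governed by the number of actions and the prior error. In MDPs it is unbounded unless the kernel is truncated or the selection rule is changed.

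## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Berkes, Taboga, Vakalis, Rolnick, Bengio (2026). In-context reinforcement learning through Bayesian fusion of context and value prior. arXiv:2601.03015.
- Cheung, Lyu (2024). Online bandits with (biased) offline data. arXiv:2405.02594.
- Denrell, March (2001). Adaptation as information restriction: the hot stove effect. *Organization Science*.
- Domingues, Ménard, Pirotta, Kaufmann, Valko (2021). Kernel-based reinforcement learning: a finite-time analysis. *ICML*.
- Dong, Van Roy, Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Grill et al. (2020). Monte-Carlo tree search as regularized policy optimization. *ICML*.
- Honda, Takemura (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*.
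- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, Li (2016). On the prior sensitivity of Thompson sampling. *ALT*.
- Loh, Sinha, Agarwal, Poupart (2026). A practical algorithm for feature-rich, non-stationary bandit problems. arXiv:2603.16755.
- Maran, Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Nie, Tian, Taylor, Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Ormoneit, Sen (2002). Kernel-based reinforcement learning. *Machine Learning*.
- Qian, Yang (2016). Kernel estimation and model combination in a bandit problem with covariates. *JMLR*.
- Stone (1977). Consistent nonparametric regression. *Annals of Statistics*.

# Appendix

We write $n(x,a)$ and $n(x)$ for the numbers of plays and visits before the current episode.

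## A Preliminary Lemmas

**Lemma 1 (Estimation error).** Fix $(x,a)$ and an episode $k$. Let $d_i=\|x-x_i\|$, and let $\xi_i$ be the noise in $Y_i$.

1. We have $|m-Q|\le(N\delta+\sum w_id_i)/C+|\sum w_i\xi_i|/C$, and $N\delta/C\le z/\sqrt C$.
2. For the RBF kernel, $\sum w_id_i/C\le\tau\sqrt{2\log(1+(k-1)/C)}$.
3. With probability at least $1-\alpha$, simultaneously for all $k$,
$$\Big|\sum w_i\xi_i\Big|\Big/C\le\sqrt{(\log k+2\log(1/\alpha))/C}.$$
In particular, for fixed $k$ and $t\ge0$, the left side exceeds $t/\sqrt C$ with probability at most $\sqrt k\,e^{-t^2/2}$.

*Proof.* Part 1 follows from the Lipschitz condition and $N\le C$.

For part 2, apply Jensen's inequality to $e^{d^2/(2\tau^2)}$, with mass $N/C$ at $0$ and mass $w_i/C$ at $d_i$. The average of this function is at most $(N+k-1)/C\le1+(k-1)/C$.

For part 3 we use the scalar case of Abbasi-Yadkori et al. (2011, Theorem 1). For predictable weights and conditionally 1-sub-Gaussian noise, it states that with probability at least $1-\alpha$, at all times,
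$$\Big(\sum w_i\xi_i\Big)^2\le U\big(\log U+2\log(1/\alpha)\big),\qquad U=1+\sum w_i^2.$$
Here $U\le\min\{C,k\}$. ∎

The *trap* consists of two states $x_0,x_1$ at distance $d=2u$, with kernel weight $w\le1/80$ and these noiseless values:

| | action 1 | action 2 |
|---|---|---|
| $x_0$ | $u$ | $0$ |
| $x_1$ | $3u$ | $2u$ |

For the RBF kernel, $d\ge3\tau$ ensures $w\le1/80$.

**Lemma 2 (Trap).** Suppose the prior means are exact, except possibly at $(x_1,1)$, and $\beta_k\ge0$ is nondecreasing. For any order of visits, rule (1) always satisfies
$$n(x_0,2)\le3w\,n(x_1,2)+\beta_k^2/u^2,\qquad I(x_1,2)>3u/2.$$

*Proof.* Write $P=n(x_0,2)$ and $X=n(x_1,2)$. Since $I(x_0,1)\ge u$, playing action 2 at $x_0$ requires
$$0\le-u(N+P)+uwX+\beta_k\sqrt{N+P+wX}.$$
Using $\beta_k\sqrt C\le uC/2+\beta_k^2/(2u)$ gives $N+P\le3wX+\beta_k^2/u^2$. As $N\ge1$, the first claim still holds after the play.

At $(x_1,2)$ we have $C=N+X+wP$ and
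$$C\,(I-3u/2)=u(N+X)/2-\tfrac32uwP+\beta_k\sqrt C.$$
If $P\le6wX$, then $\frac32uwP\le uX/2$. Otherwise the first claim gives $P\le2\beta_k^2/u^2$, so
$$\tfrac32uwP\le\tfrac32\sqrt{2w}\,\beta_k\sqrt{wP}\le\beta_k\sqrt C.$$
In both cases $I>3u/2$. ∎

## B Proof of Theorem 1

**Proof overview.** At each state, some interval of moderate length contains no action gap. This splits the actions into good and bad ones. Good actions take the lead during an initial period. A bad action cannot overtake them later, because its estimate becomes accurate first.

**Notation.** Let $\ell=\log(SA/\tau)$, $k_1=\lceil e^{12(z^2+\ell)}\rceil$ and $k_2=k_1^2$. For $k\ge k_1$ we have $z+\sqrt{\log k+2\ell}\le\beta_k$. Apply Lemma 1 with $\alpha=\tau/(SA)$. With probability at least $1-\tau$, for all pairs and all $k\ge k_1$,
$$Q-B\le I\le Q+B+2\beta_k/\sqrt C,\qquad B=\tau\sqrt{2\log(1+k/C)}.\tag{3}$$

Call $x$ *common* if its probability $p_x$ is at least $\tau/S$. For $k\ge k_2$, such a state has $p_x\ge k^{-1/24}$. By Hoeffding's inequality and a union bound, with probability at least $1-\tau$ we have $n(x)\ge p_xk/2$ for all common $x$ and all $k\ge k_2$. We work on these two events.

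Fix a common $x$, and put $\theta=\tau p_x/(4A)\ge e^{-3\ell}$. For $k\ge k_2$,
$$\theta k\ge k^{7/8}\ge\max\{k_1,\ 4\beta_k^2/\tau^2+1\}.\tag{4}$$

**Splitting the actions.** Define
$$B_1=\tau\sqrt{2\log(1+k_2)},\quad B_2=\tau\sqrt{2\log(1+e^{3\ell})},\quad G_0=2B_1+\tau,\quad W=2B_2+\tau.$$
There are at most $A-1$ positive gaps at $x$. Hence one of the $A$ intervals $(G_0+iW,\,G_0+(i+1)W]$, $0\le i<A$, contains none. Call it $(G,G+W]$. An action is *good* if its gap is at most $G$, and *bad* otherwise.

**Bad actions stay rare.** We claim that $n(x,a)\le\theta k+1$ for every bad $a$ and every $k\ge k_2$.

During episodes $k_1,\dots,k_2$, the optimal action has index at least $V(x)-B_1$, by (3). A bad action with at least $4\beta_k^2/\tau^2$ plays at $x$ has a smaller index. Together with (4), this proves the claim at $k_2$.

Suppose the claim holds at $k$. The bad actions have at most $2A\theta k\le p_xk/4$ plays at $x$ in total. Some good action therefore has at least $p_xk/(4A)\ge\theta k$ plays, and its index is at least $V(x)-G-B_2$. By (3) and (4), a bad action with at least $\theta k$ plays has index below
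$$V(x)-G-W+B_2+\tau=V(x)-G-B_2.$$
It is not played, so the claim holds at $k+1$.

**Putting everything together.** Each good play costs at most $G_0+AW=O(\tau(z+A\sqrt\ell))$. Bad plays at common states have long-run frequency at most $\tau/4$. The other states and the two failure events contribute at most $3\tau$. ∎

## C Proof of Theorem 2

### C.1 Part (a)

**Proof overview.** Two nearby states have high and low values. Action $j$, while played at both, is underestimated at the high state and loses it to $j+1$. Action $j+1$ is then overestimated at the low state and wins there too. Finally, distant samples prevent $j$ from returning. The pseudo-counts determine when each step occurs.

**Construction.** Place $x_+$ and $x_-$ at distance $\tau$, each with probability $1/3$. Their kernel weight is $\varepsilon=e^{-1/2}>0.6$. Add *remote* states $g_1,\dots,g_A$, each with probability $p=1/(3A)$. Put each at distance at least 1 from all other states, and so far away that its weight with any other state is at most $\bar w=\tau/(1000A^2)$. Let $\underline w>0$ be the smallest weight between any two states.

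With $v_j=\frac12-\frac{j\tau}{20}\ge\frac14$, set
$$Q(x_-,j)=v_j,\qquad Q(x_+,j)=v_j+\tau,\qquad Q(g_i,j)=\tfrac18\mathbf 1\{i=j\}.$$
The prior means are exact. For a large perfect square $\Lambda$, the pseudo-counts are
$$N(x_-,j)=\Lambda^{2j-1},\qquad N(x_+,j)=\Lambda^{2j},\qquad N(g_i,j)=\Lambda.$$

By the strong law of large numbers, there is a constant $B$ such that, with probability at least $0.9$,
$$|n(x)-p_xk|\le0.01p_xk+B\quad\text{for all }x,k.$$
We work on this event. Below, $o(1)$ refers to $\Lambda\to\infty$ with everything else fixed. All bonuses are $o(1)$ for $k\le\Lambda^{2A}$.

**Lemma 3.** For large $\Lambda$, we have $\Lambda+n(g_j,j)\ge pk/2$ for all $j$ and $k$.

*Proof.* The inequality holds at $k=1$. Suppose it holds through episode $k$. In those episodes,
$$m(g_j,j)\ge\tfrac18(1+2\bar w/p)^{-1}\ge\tfrac1{10}.$$
Another action with $n$ plays at $g_j$ has index at most $\bar wk/n+\beta_k/\sqrt n$. It is therefore played there at most $20\bar wk+400\beta_k^2+1$ times. For large $\Lambda$, the total over all such actions is at most $pk/4+\Lambda/2$. Subtracting this from the number of visits to $g_j$ proves the inequality at $k+1$. ∎

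**Lemma 4.** For large $\Lambda$ and every $j<A$, action $j$ is never played at $x_\pm$ in an episode $k\ge\Lambda^{2j+1}$.

*Proof.* We use induction on $j$. The actions below $j$ then have at most $\Lambda^{2j-1}$ plays at $x_\pm$ in total. Put $t=\Lambda^{2j+1/2}$ and $t'=\Lambda^{2j+3/2}$.

*(i) Up to episode $t$, no action above $j$ is played at $x_-$.* Until the first such play,
$$C(x_-,j)\ge\max\{\Lambda,n(x_-)\}\ge k/4.$$
Only remote samples of $j$ lie below $v_j$, so $I(x_-,j)\ge v_j-4\bar w$. For $i>j$, the prior has weight at least $\Lambda^{2j+1}$, so $I(x_-,i)\le v_j-\tau/20+o(1)$. This proves (i). Consequently,
$$n(x_-,j)\ge0.3k\qquad\text{for }\Lambda^{2j}\le k\le t.$$

*(ii) During $[\Lambda^{2j},t']$, only $j+1$ is played at $x_+$.* Its prior there has weight $\Lambda^{2j+2}$, so its index is at least $v_j+0.95\tau-o(1)$. Actions above $j+1$ have index at most $v_j+0.9\tau+o(1)$.

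Removing remote samples can only raise the estimate of $j$. Hence
$$m(x_+,j)\le v_j+\tau-\tau\,\frac{\varepsilon\,n(x_-,j)}{\Lambda^{2j}+n(x_+,j)+\varepsilon\,n(x_-,j)}.$$
By (i), the fraction is at least $0.18k/(2k)=0.09$ during $[\Lambda^{2j},t]$. It cannot decrease afterwards unless $j$ is played at $x_+$. So the index of $j$ stays at most $v_j+0.91\tau+o(1)$, which proves (ii).

*(iii) During $[\Lambda^{2j+1},t']$, action $j$ is not played at $x_-$.* We have $n(x_+,j)\le\Lambda^{2j}$ and $n(x_-,j)\ge0.3t$. Thus $I(x_-,j)\le v_j+o(1)$.

By (ii), $n(x_+,j+1)\ge0.3k$, and so $0.18k\le C(x_-,j+1)\le2k$. It follows that
$$I(x_-,j+1)\ge v_{j+1}+0.09\tau-6\bar w\ge v_j+0.03\tau.$$

*(iv) After $t'$, action $j$ never returns to $x_\pm$.* Until it does, its prior and its samples from $x_\pm$ have total weight at most $2\Lambda^{2j+1}$. By Lemma 3, its remote samples have weight at least $\underline wpk/4$. Its index at $x_\pm$ is therefore at most $1/8+o(1)$, uniformly in $k\ge t'$.

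The action played most often at $x_\pm$ has at least $k/(2A)$ plays there. Its estimate at either state is at least $1/4-4A\bar w>1/5$. ∎

By Lemma 4, eventually only action $A$ is played at $x_\pm$. The long-run regret is at least
$$0.9\cdot\tfrac23\cdot(A-1)\tau/20\ge A\tau/70.\qquad∎$$

### C.2 Part (b)

Use the trap with equally likely states and $d=\min\{1/2,z\tau/8\}\ge3\tau$. Give $(x_1,1)$ prior mean $u$ and pseudo-count $z^2/d^2$. All other priors are exact, with pseudo-count 1.

Until action 1 is played at $x_1$, its estimate there equals $u$. By Lemma 2, it is never played there provided that
$$z^2/d^2+w\,n(x_0,1)\ge32d^{-2}\log k\quad\text{for all }k.\tag{5}$$
For $k\le k_0=e^{z^2/32}$, the first term suffices.

For $k\ge k_0\ge\tau^{-28}$, we have $w\ge k^{-1/4}$ and $d^{-2}\le k^{1/14}$. By Hoeffding's inequality, with probability at least $0.9$ we also have $n(x_0)\ge k/4$ for all these $k$. Lemma 2 then gives
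$$n(x_0,1)\ge k/4-3wk-8d^{-2}\log k\ge k/8.$$
Thus $w\,n(x_0,1)\ge k^{3/4}/8$, and (5) holds. Every visit to $x_1$ costs $d/2$, so the long-run regret is at least $0.9d/4\ge\min\{1/9,z\tau/36\}$. ∎

## D Proof of Theorem 3 and Its Consequences

**Proof overview.** A near-tie in the first layer takes a long time to resolve. Until then, the second layer sends almost every episode to $x_0$, which ruins the estimate of the best action at $x_1$. Afterwards, a constant fraction of the episodes reaches $x_1$.

**Construction.** Let $u=d/2$ and $\eta=10^{-4}uw^{3/2}$. The layers are $\{s\}$, $\{y_0,y_1\}$ and the trap, with $\|y_0-y_1\|=d$.

| Pair | Reward | Next state | $Q$ |
|---|---|---|---|
| $(s,1)$ | $0$ | $y_0$ | $4u$ |
| $(s,2)$ | $u+\eta$ | $y_1$ | $4u+\eta$ |
| $(y_0,1)$ | $3u$ | $x_0$ | $4u$ |
| $(y_0,2)$ and $(y_1,1)$ | $2u$ | $x_0$ | $3u$ |
| $(y_1,2)$ | $0$ | $x_1$ | $3u$ |

Assumption 1 holds. Put
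$$T=\lfloor\beta^2/(100\eta^2)\rfloor,\qquad L=300\beta^2/(uw)^2,\qquad\bar n=2\beta^2/\eta^2.$$
Then $wT\ge1600L$.

**Step 1: The first layer.** Both estimates are exact. Choosing action 1 requires its bonus to be at least $\eta$, so $n(y_0)\le\bar n$ always.

During the first $T$ episodes, $\eta/\beta\le\frac15(N+n(y_1))^{-1/2}$. Choosing action 2 then requires $N+n(y_1)\le1.44(N+n(y_0))$. Throughout this period,
$$n(y_1)\le2n(y_0)+2N.\tag{6}$$

**Step 2: At most $L$ of the first $T$ episodes reach $x_1$.** In the second layer, action 2 has estimate exactly $3u$, and action 1 has estimate at least $3u$. Choosing action 2 at $y_0$ therefore requires $C(y_0,2)\le C(y_0,1)$, and hence
$$n(y_0,2)\le n(y_0,1)+w\,n(y_1).$$
With (6), this gives $n(y_0,2)\le\frac34n(y_0)+2N$ throughout the period. It follows that $n(y_0,1)\ge n(y_1)/8-3N$.

Once $n(y_1)\ge48N$, we have $n(y_0,1)\ge n(y_1)/16$, so
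$$m(y_1,1)-3u=\frac{uw\,n(y_0,1)}{N+n(y_1,1)+w\,n(y_0,1)}\ge\frac{uw}{17}.$$
Choosing action 2 at $y_1$ then requires $n(y_1,2)\le289\beta^2/(uw)^2$. This proves the bound $L$.

**Step 3: After episode $T$, action 1 is never played at $x_1$.** At the end of episode $T$, Lemma 2 gives $n(x_0,2)\le L$. Therefore
$$w\,n(x_0,1)\ge w(T-2L)\ge1000L.$$
From then until the next play of $(x_1,1)$,
$$I(x_1,1)\le u+\frac{2u(N+L)}{1000L}+\frac{\beta}{\sqrt{1000L}}<\frac{3u}2.$$
By Lemma 2, that next play never occurs.

**Step 4: A constant fraction of all episodes reaches $x_1$.** Write $C_a=C(y_1,a)$. We always have $m(y_1,1)\le3u+\bar n/C_1$. If $C_1\ge\bar n^2/\beta^2$, this excess over $3u$ is at most $\beta/\sqrt{C_1}$. Choosing action 1 then requires
$$C_1\le4C_2\le4\big(N+n(y_1,2)+\bar n\big).$$
Hence $n(y_1,1)\le4n(y_1,2)+O(\beta^2/\eta^4)$ at all times. After $K$ episodes,
$$K\le5n(x_1)+O(\beta^2/\eta^4).$$
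For $K\ge c\beta^2d^{-4}w^{-6}$, this gives $n(x_1)-L\ge K/6$. By Steps 2 and 3, at least that many episodes lose $u=d/2$. ∎

**Proof of Proposition 1.** By Lemma 1, for each pair and episode, $|m-Q|\le b+\beta/\sqrt C$ fails with probability at most $\sqrt K(SAK)^{-3/2}$. Since gaps are at most $H$, these failures contribute at most $H$ to the regret.

Otherwise the chosen action has gap at most $2b+2\beta/\sqrt C$. At the $j$th play of a pair, $C\ge j$. By Cauchy–Schwarz, the sum of $C^{-1/2}$ over all plays is at most $2\sqrt{HSAK}$. ∎

**Proof of Corollary 1.** The upper bounds follow from Proposition 1 and the trivial bound $HK$. For the lower bound in part 1, take $d=1/2$ in Theorem 3 and note that $\beta^2=O(\log K)$.

For part 2, take $d=\min\{1/2,\tau\sqrt{\log K}/3\}$. For large $K$ we have $d\ge3\tau$, and each of $d^{-4}$, $w^{-6}$ and $c\beta^2$ is at most $K^{1/3}$. ∎

## E Proof of Theorem 4

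**Proof overview.** The bias is at most $\lambda\log(Z/C)$, where $Z$ does not depend on the action. Rule (2) is therefore optimistic without knowing $Z$. We then bound the average of $\log(Z/C)$ along an arbitrary trajectory.

**Optimism.** Fix a layer, with visited states $x_1,\dots,x_K$. Put $Z_0=N_{\max}e^{\delta_{\max}/\lambda}$ and
$$Z(x)=Z_0+\sum_{i\le K}\exp\Big(-\frac{\|x-x_i\|^2}{2\tau^2}+\frac{\|x-x_i\|}{\lambda}\Big).$$
Jensen's inequality for the exponential gives
$$0\le\Big(N\delta+\sum w_id_i\Big)\Big/C\le\lambda\log(Z/C).$$

By Lemma 1, the steps at which some noise term in the layer exceeds $\beta_k/\sqrt C$ contribute, over all layers, at most the last term of the theorem. At every other step, all actions satisfy
$$Q\le J+\lambda\log Z\le Q+2\lambda\log(Z/C)+2\beta_k/\sqrt C.$$
The chosen action thus has gap at most $2\lambda\log(Z/C)+2\beta_k/\sqrt C$.

**Summation.** Let $n_P$ be the total number of visits to cell $P$, and restrict all sums to visited cells. At the $j$th play of an action in a cell,
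$$C\ge1+(j-1)e^{-1/2}\ge j/2.$$
Cauchy–Schwarz gives $\sum_kC^{-1/2}\le3\sqrt{MAK}$. Using $n!\ge(n/e)^n$ and the convexity of $n\log n$, we also get
$$\sum_k\log C\ge\sum_Pn_P\log\frac{n_P}{2eA}.$$

Since $d/\lambda\le d^2/(4\tau^2)+\tau^2/\lambda^2$, every $x\in P$ satisfies
$$Z(x)\le Z_P:=Z_0+e^{\tau^2/\lambda^2}\sum_{P'}n_{P'}e^{-\operatorname{dist}(P,P')^2/(4\tau^2)}.$$
Moreover, $\sum_PZ_P\le MZ_0+K\kappa e^{\tau^2/\lambda^2}$. By concavity of the logarithm,
$$\sum_k\log\frac ZC\le K\log\Big(\frac{2eA}K\sum_PZ_P\Big)\le K\Big(\frac{\tau^2}{\lambda^2}+\log(6A\kappa)\Big)+MZ_0.$$
Summing over the layers proves the bound. Under either schedule, every term except the first is $o(K)$. ∎

## F Proof of Theorem 5

**Proof overview.** Monotonicity transfers the bandit guarantee to any situation in which an action looks inferior and has a large count. We use distant samples to give the optimal action that appearance. We may take $n$ to be an integer.

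**Lemma 5 (Comparison).** Fix $v\in[0,1-g]$ and an ordering $a,a'$ of the actions. In any run, the rule plays $a$ in at most $n$ episodes in which
$$C_a\ge n+1,\qquad m_a\le v,\qquad m_{a'}\ge v+g.$$

*Proof.* Compare with the one-state run whose means are $v$ and $v+g$. In episode $k$, its counts are at most $n+1$ for $a$ and at least $k-n$ for $a'$.

In the given run, $C_a+C_{a'}\le k+1$, so the displayed conditions imply $C_{a'}\le k-n$. By monotonicity, the rule can play $a$ under these conditions only if the one-state run plays $a$ in the same episode. ∎

**Construction.** Take the trap with $d=4g$, so that $u=2g$ and $w=e^{-8g^2/\tau^2}$. Place $x_0,x_1$ at $0,d$. Add a state $x_2$ at $2d$, with values $u$ and $2u$ for actions 1 and 2. Present $x_2$, then $x_0$, then $x_1$, each for $K/3$ episodes.

*At $x_2$.* The estimates are exact, so Lemma 5 allows at most $2n$ plays of action 1. Action 2 receives at least $0.3K$ plays.

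*At $x_0$.* Action 1 has estimate $u$. After $4wK/3$ plays here, action 2 has estimate at most $u/2$ and count at least $n+1$. By Lemma 5, it receives at most $4wK/3+1+n\le K/40$ plays. Action 1 receives at least $0.3K$.

*At $x_1$.* Both earlier states have weight $w$, so throughout this phase
$$m(x_1,2)\ge2u\cdot\frac{0.3}{0.3+1/40}>\frac{7u}4.$$
As long as action 1 has at most $n$ plays here,
$$C(x_1,1)\ge0.3wK\ge n+1,\qquad m(x_1,1)\le u+\frac{2u(n+1)}{0.3wK}<\frac{5u}4.$$
Lemma 5 with $v=5u/4$ rules out an $(n+1)$th play of action 1. The regret is at least $u(K/3-n)\ge gK/2$. ∎

**Attainment.** Consider rule (2) with $\lambda=\tau^2/g$ on a noiseless one-state problem with gap $g$. Once the inferior action's count reaches $4\beta_K^2/g^2$, its bonus is at most $g/2$. Playing it then requires
$$C_{\rm inferior}\le C_{\rm superior}\,e^{-g/(2\lambda)}\le Ke^{-g^2/(2\tau^2)}.$$
This gives the bound on $n$ stated after Theorem 5. The long-run regret $O(g)$ follows from Theorem 4, since $g\ge\tau$.
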